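# Strategyproof Learning Beyond Separability: The Price of Private Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a user can gain by lying to a least-squares learning algorithm whose local losses are not coordinate-wise separable. Suppose first that users report their own queries, with Hessians of condition number at most $\kappa$. We prove that every continuous, unanimous and non-dictatorial algorithm lets some user divide their error by $\Omega(\sqrt\kappa)$. The constant is universal, for all numbers of users and all dimensions $d\ge2$, and the coordinate-wise median attains this order. Suppose instead that the queries are public. For every $\alpha>0$, we then construct a global and personalized algorithm under which no lie gains more than a factor $1+\alpha$. Its approximation ratio and its resilience to poisoning depend neither on the conditioning nor on the number of users.

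## 1 Introduction

A model trained on its users' data is also a decision imposed on these users. Each of them may therefore shape their data to obtain the predictions they prefer. Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] measure this temptation multiplicatively. They call an algorithm *$\alpha$-strategyproof* if no lie brings the learned model closer to the liar's preferred model by a factor above $1+\alpha$.

Their algorithm, Licchavi, is strategyproof for coordinate-wise separable losses. Ill-conditioned non-separable losses defeat it for every $\alpha$. They suggest that tuning the users' coordinate systems could restore approximate strategyproofness, and leave the analysis open. The geometric median also fails for every $\alpha$ [EFGH23].

Separability is exceptional, since a least-squares loss loses it as soon as two features are correlated. We therefore ask whether vulnerability to ill-conditioning is a defect of these particular algorithms, or of all algorithms. We answer for users who judge a model by their own loss.

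**Contributions.** Our main result is a lower bound for *private* queries. Consider any continuous $\alpha$-strategyproof algorithm with $1+\alpha\le\sqrt\kappa/2500$. We prove that a single user can impose any model near which the algorithm's range has dimension at least two. No symmetry, robustness or accuracy is assumed. It follows that the best factor achievable by a continuous, unanimous, non-dictatorial algorithm is $\Theta(\sqrt\kappa)$, uniformly in the dimension and the number of users. No choice of regularizer and no continuous tuning can improve this order. If continuity is required only in the answers, a factor independent of $\kappa$ remains impossible.

Our second result shows that tuning succeeds when the queries are *public*. We construct a basis in which each coordinate is nearly decoupled from the others for a sizeable committee of users, and we let that committee vote on it. The resulting algorithm, Variyam, is continuous in the answers and $\alpha$-strategyproof for any prescribed $\alpha>0$, even with singular Hessians. For fixed $d$ and $\alpha$, it approximates least squares within a constant factor and tolerates a constant fraction of corrupted leverage. It also converges at the parametric rate when leverages are balanced.

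**Related work.** The closest impossibility results are those of Border and Jordan [BJ83] and Zhou [Zho91], who extend the Gibbard–Satterthwaite theorem [Gib73, Sat75] to quadratic preferences. They need no continuity, but they concern $\alpha=0$ and do not bound the size of the gain. Quantitative versions such as [MR15] bound how often manipulation is possible among finitely many alternatives. Randomized voting rules can make the additive gain small [BP11]. For Euclidean preferences, exact strategyproofness is possible, and its structure is studied in [KR84, Jia26]. The multiplicative lower bounds of [FGHS21, EFGH23] each concern one algorithm. To our knowledge, ours is the first in this setting to cover all continuous algorithms.

Strategyproof regression with several points per user goes back to [DFP10], whose guarantees without payments cover constant functions and one-dimensional homogeneous linear functions. With one point per user, [CPPS18] construct resistant hyperplane mechanisms, and [HPM+26] obtain the optimal deterministic approximation ratio $d+1$. Variyam accepts arbitrary datasets. It combines resistant hyperplanes with the issue-by-issue equilibria of Kramer and Shepsle [Kra72, She79]. The new ingredient is the existence of a suitable basis for every family of Hessians.

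Our proofs borrow option sets [BP90], classical dimension theory, Auerbach's maximal-determinant bases, and Minty's parametrization of monotone sets [Min62].

**Structure of the paper.** Section 2 gives the model and defines Variyam. Section 3 states the results and outlines their proofs. Section 4 discusses limitations. The Appendix contains the complete proofs.

## 2 Variyam

There are $N$ users. User $n$ holds queries, which are the rows of a matrix $X_n$, and a vector of answers. Up to an additive constant, their least-squares loss at a model $\rho\in\mathbb R^d$ is
$$|\rho-\theta_n|_{A_n}^2,\qquad A_n=X_n^TX_n,$$
where the *preferred model* $\theta_n$ minimizes the loss. We write $\langle x,x'\rangle_A=x^TAx'$ and $|x|_A^2=\langle x,x\rangle_A$, and $|x|$ for the Euclidean norm. We call $A_n$ the user's *Hessian* and $t_n=(\theta_n,A_n)$ their *type*.

In this section, the matrices $A_n\succeq0$ are public, and their sum $\bar A$ is positive definite. The *leverage* of user $n$ is $h_n=\operatorname{tr}(\bar A^{-1}A_n)$. The leverages sum to $d$, and $A_n\preceq h_n\bar A$. Fix $\alpha\in(0,1]$ and set
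$$\delta=\frac{\sqrt\alpha}{8d^{3/2}},\qquad \beta=\frac1{96d^4}\left(\frac{\sqrt\alpha}{2600\,d^{7/2}}\right)^{d}.$$
Given a basis $v_1,\dots,v_d$, the *committee* $G_j$ consists of the users $n$ such that $h_n>0$ and
$$|v_j|_{A_n}^2\ge \frac{h_n}4,\qquad \sum_{k\ne j}\big|\langle v_j,v_k\rangle_{A_n}\big|\le\delta\,|v_j|_{A_n}^2. \tag{1}$$
A user may sit on several committees, or on none.

**Lemma 1 (Tuning).** *There is a basis such that, for every $j$, we have $|v_j|_{\bar A}^2\le2d$ and $\sum_{n\in G_j}h_n\ge\beta$.*

*Sketch of proof.* We draw $d$ random panels of users and pick one vector from each panel's ellipsoids, so as to maximize the determinant. In the dual basis, each coordinate is exactly decoupled for one user. When one panel is resampled, the relevant vectors move along a monotone set, which has small covering numbers. Many users therefore nearly share the same solution. See Appendix C.1. ∎

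Fix such a basis, using the Hessians only. Write $\rho=\sum_j\rho_jv_j$ and $\|\rho\|_\infty=\max_j|\rho_j|$. The *vote* of $n\in G_j$ is their best value of coordinate $j$, given the other coordinates:
$$V_{nj}(\rho)=\rho_j+\frac{\langle v_j,\theta_n-\rho\rangle_{A_n}}{|v_j|^2_{A_n}}.$$
Variyam, named after the committees of Chola village assemblies, outputs the solution of
$$\rho_j=\operatorname{med}_{n\in G_j}V_{nj}(\rho)\qquad\text{for all }j, \tag{2}$$
where med is the lower median with weights $h_n$.

**Proposition 1.** *System (2) has a unique solution, which is Lipschitz in the preferred models.*

*Proof.* The vote $V_{nj}$ does not depend on $\rho_j$, and by (1) it is $\delta$-Lipschitz for $\|\cdot\|_\infty$. Weighted medians are $1$-Lipschitz for the maximum norm. Thus (2) is the fixed-point equation of a $\delta$-contraction, which depends on the $\theta_n$ in a Lipschitz way. ∎

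The *personalized model* of user $m$ is obtained by running the same algorithm on the other users' losses, restricted to the affine space $\theta_m+\ker A_m$. It equals $\theta_m$ if this space is a point. It thus minimizes user $m$'s loss, and borrows from the others the directions that $m$'s data leave undetermined.

## 3 Strategyproofness

### 3.1 What can a user misreport?

A *rule* is a deterministic map $f$ from profiles of reported types to $\mathbb R^d$.

**Definition 1.** A rule is *$\alpha$-strategyproof* if, for every profile $t$, user $s$ and admissible report $t_s'$,
$$|f(t)-\theta_s|_{A_s}\le(1+\alpha)\,|f(t_s',t_{-s})-\theta_s|_{A_s}.$$

For $A_s=I$, this is the inequality that [FGHS21] require under model attack. General $A_s$ correspond to the skewed preferences of [EFGH23]. We distinguish two settings.

- With **public queries**, the Hessians are fixed and only $\theta_s$ can be misreported.
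- With **private queries**, types and reports range over $\mathbb R^d\times\{A: I\preceq A\preceq\kappa I\}$. The value $\kappa=\infty$ allows every $A\succeq I$.

An algorithm that takes datasets as inputs induces a rule, by encoding $(\theta,A)$ as queries $A^{1/2}$ with answers $A^{1/2}\theta$. Our lower bound therefore applies to such algorithms.

A rule is *continuous* if it is continuous in the whole profile. It is *answer-continuous* if it is continuous in the preferred models for each fixed choice of Hessians. It is *unanimous* if it outputs $\theta$ whenever all preferred models equal $\theta$, and *dictatorial* if it always outputs $\theta_n$ for one fixed $n$.

As in [FGHS21], *global-targeted* strategyproofness refers to the global model. *User-targeted* strategyproofness refers to each user's personalized model, which we view as a rule of the other users' reports.

**Definition 2.** User $n$ *controls* $y$ if $f(t)=y$ whenever $\theta_n=y$, whatever the Hessians and the other reports. The *thick part* $Y^{(2)}$ of a closed set $Y$ is the set of $y\in Y$ such that $Y\cap U$ has topological dimension at least two for every open $U\ni y$.

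For $d\ge2$, the thick part contains the interior of $Y$ and every surface in $Y$.

### 3.2 Main results

**Theorem 1.** *Let $f$ be $\alpha$-strategyproof for private queries. Assume either that*

*(a) $\kappa<\infty$, $f$ is continuous, and $1+\alpha\le\sqrt\kappa/2500$; or that*

*(b) $\kappa=\infty$, $f$ is answer-continuous, and $\alpha<\infty$.*

*Then the range $Z$ of $f$ is closed, and a single user controls every point of $Z^{(2)}$. In particular, if $d\ge2$ and $f$ is unanimous, then $f$ is dictatorial.*

Since the range is arbitrary, the theorem also applies to personalized models. Under (a) or (b), fix the report of a target user. Either the models that the others can induce for this user form a set of dimension at most one, or a single other user can impose any model in the thick part of that set.

The order $\sqrt\kappa$ is tight, and it does require continuity in the queries.

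**Proposition 2.** *Consider private queries with $\kappa<\infty$.*

*(i) The coordinate-wise lower median of the preferred models is $\alpha$-strategyproof with $1+\alpha=\frac{\kappa+1}{2\sqrt\kappa}$.*

*(ii) For $d=N=2$, some answer-continuous, unanimous, non-dictatorial rule is $\alpha$-strategyproof with $1+\alpha=12\kappa^{1/4}$.*

**Corollary 1.** *For all $d,N\ge2$, the infimum $\alpha^*$ of the values achieved by continuous, unanimous, non-dictatorial rules satisfies*
$$\frac{\sqrt\kappa}{2500}\le1+\alpha^*\le\frac{\kappa+1}{2\sqrt\kappa}.$$

With public queries, the conditioning disappears from the guarantees.

**Theorem 2.** *For any public Hessians with $\bar A\succ0$, the following hold, where $\hat\rho$ is the global model of Variyam.*

*(i) Variyam is global-targeted and user-targeted $\alpha$-strategyproof.*

*(ii) For every set $H$ of users with $\sum_{n\notin H}h_n\le\beta/4$, and every $\rho^\circ\in\mathbb R^d$,*
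$$|\hat\rho-\rho^\circ|_{\bar A}^2\le\frac{128d^3}{\beta}\sum_{n\in H}|\theta_n-\rho^\circ|^2_{A_n}.$$

*(iii) Suppose that the answers are $X_n\rho^\circ$ plus independent $\mathcal N(0,\nu^2)$ noise, and that $h_n\le\Lambda/N$ for all $n$. Then, for $0<\tau\le4\sqrt{N/\Lambda}$,*
$$\mathbb P\Big[|\hat\rho-\rho^\circ|_{\bar A}>\sqrt{2d^3}\,\tau\nu\Big]\le2d\exp\Big(-\frac{\beta^2\tau^2}{72\Lambda}\Big).$$

In (ii), the users outside $H$ may report anything. Taking $H$ to be everyone and $\rho^\circ$ the least-squares solution gives the approximation ratio $1+128d^3/\beta$ for the total loss. In (iii), the error in the norm $|\cdot|_{\bar A}$ stays of order $\nu$ as $N$ grows, as it does for least squares.

### 3.3 Proof sketch of the negative result

Merging users into a coalition would lose a factor $1+\alpha$ per member. We avoid this loss by freezing all users but two. The range of the remaining rule is then an unknown retract of $\mathbb R^d$.

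Suppose that neither user controls $y$, so that each can be dragged away from $y$. We let each user's Hessian be flat in the direction of a point to which the other can be dragged. A topological argument produces such a profile with outcome exactly $y$. Strategyproofness then forces all dragging directions at $y$ to be nearly parallel. On the other hand, for any two points of the range, one user can be dragged along the line joining them. These two facts are incompatible on a set of dimension two.

Control is an exact property, so it passes through an induction on $N$ without loss. Appendix A gives the proof, and Appendix B proves Proposition 2.

### 3.4 Proof sketch of the positive result

A committee member cannot pull a median toward their own vote. They can benefit only indirectly, by moving other coordinates and thereby shifting their colleagues' votes. By (1), this effect is at most a fraction $\delta$ of the total displacement. So no achievable displacement has a significant component toward the liar's preferred model, in the liar's own geometry. Accuracy follows because half of a committee must support the largest coordinate of any error. Appendix C gives the proof.

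## 4 Conclusion

With private queries, ill-conditioning costs a factor $\Theta(\sqrt\kappa)$ to the best continuous, unanimous, non-dictatorial algorithm. With public queries, the gain from lying can be made arbitrarily small, whatever the conditioning. A platform that fixes or authenticates its queries can thus offer guarantees that are otherwise unavailable.

Several questions remain. Theorem 1 covers neither randomized rules nor rules that are discontinuous in the answers. Its constant is not optimized, so part (a) is informative only for large $\kappa$. In Theorem 2, $\beta$ decays faster than exponentially in $d$. We do not know whether this is necessary, nor whether the tuning can be computed in polynomial time.

# Appendix

## A Proof of non-strategyproofness

Throughout, $f$ satisfies the hypotheses of Theorem 1, and $\gamma=1+\alpha$. Fixing some users' reports yields a rule for the others that satisfies the same hypotheses.

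Let $\sin(u,v)$ be the sine of the angle between the lines $\mathbb Ru$ and $\mathbb Rv$. It obeys the triangle inequality, and $\operatorname{dist}(u,\mathbb Rv)=|u|\sin(u,v)$. For $u\ne0$ and finite $k\in[1,\kappa]$, define the Hessian
$$S_u^k=kI-(k-1)\,uu^T/|u|^2.$$
Suppose that a user of type $(\theta,S_u^k)$ can obtain a point $z$ of the line $\theta+\mathbb Ru$. By Definition 1, their honest outcome $y$ satisfies
$$\operatorname{dist}(y,\theta+\mathbb Ru)\le\frac{\gamma}{\sqrt k}|z-\theta|,\qquad |y-\theta|\le\gamma|z-\theta|. \tag{3}$$

### A.1 The range is a retract

**Lemma 2.**

*(i) If a user can obtain $y$ against given reports, then they obtain $y$ with every report $(y,A)$.*

*(ii) If all preferred models equal $y\in Z$, then the outcome is $y$. Hence $Z$ is a retract of $\mathbb R^d$, and is closed.*

*(iii) The set $C_n$ of points controlled by $n$ is closed. If it has at least two points, then every other $C_{n'}$ is empty.*

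*Proof.* For (i), apply Definition 1 to the type $(y,A)$; the right-hand side vanishes. For (ii), start from a profile with outcome $y$ and apply (i) to each user in turn. The map $P(x)=f((x,I),\dots,(x,I))$ is then a continuous retraction onto $Z$. In (iii), closedness follows from answer-continuity. Two distinct users cannot control two distinct points, since they could report them simultaneously. ∎

### A.2 Sets of dimension at least two

We use the following classical facts about subsets of Euclidean spaces [HW41, Eng78, Dra01]. Cohomology is Čech cohomology with integer coefficients.

- **(D1)** Dimension is monotone under inclusion. A countable union of compact sets of dimension at most $m$ has dimension at most $m$.
- **(D2)** A compact set has dimension at most one if it has finite closed covers of arbitrarily small mesh with no point in three members. The same holds if it has continuous maps with arbitrarily small fibers onto compact sets of dimension at most one.
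- **(D3)** A compact set of dimension $m\ge2$ contains a compact connected set of dimension $m$, and a compact set of dimension exactly two.
- **(D4)** If $X$ is compact, $\dim X\le2$ and $k\ge2$, then every continuous map from a closed subset of $X$ to the $k$-sphere extends to $X$.
- **(D5)** For compact $E\subseteq X$, we have $H^k(X,E)=0$ whenever $k>\dim(X\setminus E)$. If $\dim X=m$, then $H^m(X,E)\ne0$ for some closed $E\subseteq X$.

Let $Y$ be closed. Then $Y^{(2)}$ is closed, and $Y\setminus Y^{(2)}$ is a countable union of compact sets of dimension at most one. By (D1), for open $U$,
$$\dim(Y\cap U)\ge2\ \Longrightarrow\ \dim(Y^{(2)}\cap U)\ge2. \tag{4}$$
In particular, $Y^{(2)}$ is its own thick part, and it is empty or infinite.

The next lemma is a version of the classical existence of stable points. We prove the uniform statement that we need.

**Lemma 3.** *Let $U$ be open with $\dim(Z\cap U)\ge2$. There are a compact connected set $X\subseteq Z\cap U$ with $\dim X\ge2$, and $r_0>0$, with the following property. Let $y\in X$, and let $F:Z\to Z$ be continuous, move points by at most $r_0$, and equal the identity outside the ball $B(y,r_0)$. Then $F$ takes the value $y$.*

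*Proof.* Let $m=\dim(Z\cap U)$. By (D1) and (D5), there are compact sets $E\subseteq Y\subseteq Z\cap U$ and a nonzero class in $H^m(Y,E)$. By continuity of Čech cohomology and Zorn's lemma, there is a minimal closed set $M$ between $E$ and $Y$ on which this class restricts to a nonzero $\xi\in H^m(M,E)$. By (D5), $\dim(M\setminus E)=m$. By (D1) and (D3), $M\setminus E$ contains a compact connected set $X$ of dimension $m$.

Let $K\subseteq Z\cap U$ be a compact neighborhood of $Y$ in $Z$. Choose $r_0<\operatorname{dist}(X,E)$ so small that $P$ maps the closed $r_0$-neighborhood of $Y$ into $K$. For $y$ and $F$ as in the statement, the maps $x\mapsto P((1-\sigma)x+\sigma F(x))$ form a homotopy in $K$ from the inclusion of $M$ to $F|_M$. This homotopy fixes $E$.

Suppose that $y\notin F(M)$. Take a relatively open neighborhood $O$ of $y$ in $K$ that is disjoint from $E\cup F(M)$. By minimality, $\xi$ vanishes on $(M\setminus O,E)$, so it comes from $H^m(M,M\setminus O)$. By excision, there is an exact sequence
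$$H^m(K,K\setminus O)\to H^m(M,M\setminus O)\to H^{m+1}(K,(K\setminus O)\cup M),$$
whose last term vanishes by (D5). Hence $\xi=\iota^*\zeta$ for some $\zeta\in H^m(K,K\setminus O)$, where $\iota:(M,E)\to(K,K\setminus O)$ is the inclusion. The homotopy gives $\xi=(F|_M)^*\zeta$. This class is zero because $F(M)\subseteq K\setminus O$, a contradiction. ∎

**Lemma 4.** *Let $X$ be compact with $\dim X\ge2$. For every sufficiently small $r>0$, $X$ contains the vertices of a triangle whose sides have lengths in $[r,2r]$ and whose angles all have sine at least $1/2$.*

*Proof.* Take a maximal subset of $X$ with pairwise distances at least $r$. Its closed Voronoi cells in $X$ have diameter at most $2r$. By (D2), for all small $r$, some point lies in three cells. Their centers lie on a sphere of radius at most $r$, so they form a triangle of circumradius at most $r$. The law of sines concludes. ∎

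### A.3 Two users

Let $N=2$. For $y\in Z$, let $D_1(y)$ be the set of all outcomes $f((y,A),t_2)$, as $A$ and $t_2$ vary. These are the points to which user 1 can be *dragged* from $y$. Define $D_2(y)$ symmetrically. Then $y\in C_n$ if and only if $D_n(y)=\{y\}$.

If $z=f((y,A),t_2)$, then by Lemma 2,
$$\sigma\in[0,1]\ \longmapsto\ f\big((y,A),(y+\sigma(z-y),I)\big) \tag{5}$$
is a path from $y$ to $z$ in $D_1(y)$. The same holds for user 2.

**Lemma 5.** *Suppose that $f(t_1,t_2)=y$ and $q\in D_1(y)$. Against some report of user 1, user 2 obtains $y$ by reporting $t_2$, and can also obtain $q$. The symmetric statement holds too.*

*Proof.* Write $q=f((y,A),t_2')$. By Lemma 2(i), $f((y,A),t_2)=y$. ∎

**Lemma 6.** *Let $a,b\in Z$ be distinct, and let $k\in[1,\kappa]$ be finite. For $(n,x)=(1,a)$ or for $(n,x)=(2,b)$, there is $z\in D_n(x)$ with*
$$|z-x|=|b-a|/2,\qquad \sin(z-x,b-a)\le2\gamma/\sqrt k.$$

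*Proof.* Let $S=S^k_{b-a}$ and $y=f((a,S),(b,S))$. By symmetry, assume that $|y-a|\ge|b-a|/2$. The points $f((a,S),(a+\sigma(b-a),S))$ form a path from $a$ to $y$ in $D_1(a)$. At each of these profiles, user 2 can obtain $a$. By (3), the path stays within $\gamma|b-a|/\sqrt k$ of the line through $a$ and $b$. Take a point of the path at distance $|b-a|/2$ from $a$. ∎

The next two lemmas show that, in contrast, dragging is confined to one direction at each point.

**Lemma 7.** *Assume (a), and let $c=\gamma/\sqrt\kappa$. Take $X$ and $r_0$ from Lemma 3. Let $y\in X$, $q\in D_1(y)$ and $p\in D_2(y)$, with $|p-y|$ and $|q-y|$ in $(0,r_0/(2+2\gamma)]$. Then*
$$\sin(p-y,q-y)\le4c\,\frac{|p-y|+|q-y|}{\min(|p-y|,|q-y|)}.$$

*Proof.* Place the origin at $y$. Fix $0<r<r'<\min(|p|,|q|)$. Let $\chi:\mathbb R^d\to[0,1]$ be continuous, with $\chi(b)=1$ for $|b|\le r$ and $\chi(b)=0$ for $|b|\ge r'$. For $b\in Z$ with $|b|\le r'$, set
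$$a_b=b+\chi(b)(p-b),\qquad F(b)=f\big((a_b,S^\kappa_{p-b}),\,(b,S^\kappa_{q-b})\big).$$
Set $F(b)=b$ elsewhere on $Z$. By Lemma 2(ii), the two definitions agree when $|b|=r'$, so $F$ is continuous.

In the profile that defines $F(b)$, user 1 can obtain $b$. By (3), $|F(b)-b|\le(1+\gamma)|a_b-b|\le(2+2\gamma)|p|\le r_0$. Lemma 3 therefore gives $b\in Z$ with $F(b)=0$. Necessarily $|b|<r'$.

If $|b|\le r$, then $a_b=p$. By Lemma 5, against some report, user 1 obtains $0$ with preferred model $p$, although they can obtain $p$. This contradicts Lemma 2(i). Hence $|b|>r$.

By (3) for user 1, the origin is within $c|p-b|$ of the line through $b$ and $p$. Computing the area of the triangle $(0,b,p)$ in two ways gives
$$|p|\operatorname{dist}(b,\mathbb Rp)\le c|p-b|^2\le4c|p|^2.$$
By Lemma 5 and (3) for user 2, the origin is within $c|q-b|$ of the line through $b$ and $q$. In the same way, $\operatorname{dist}(b,\mathbb Rq)\le4c|q|$. Therefore
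$$r\sin(p,q)\le|b|\sin(b,p)+|b|\sin(b,q)\le4c(|p|+|q|).$$
Let $r$ tend to $\min(|p|,|q|)$. ∎

**Lemma 8.** *Assume (b). If $y\in Z\setminus C_2$, then $D_1(y)$ lies on a line through $y$. The symmetric statement holds too.*

*Proof.* Place the origin at $y$, and suppose that $q,q'\in D_1(0)$ are linearly independent. Choose a closed ball $\mathcal V$, of positive radius, of vectors $v$ with $v^Tq>0>v^Tq'$.

Consider the paths (5) from $0$ to $q$ and to $q'$. In their formulas, replace the base point $0$ by a nearby $z\in Z$. The two new paths start at $z$ and lie in $D_1(z)$. They stay bounded, and their endpoints tend to $q$ and $q'$ as $z\to0$. Hence there are $r,R>0$ such that, for all $z\in Z$ with $|z|\le r$ and all $v\in\mathcal V$, the set $D_1(z)$ contains a point of $v^\perp$ of norm at most $R$.

Since $0\notin C_2$, a path (5) for user 2 gives a Hessian $B$ and a point $p$ that user 1 can obtain against $(0,B)$, with $0<|p|\le r/(1+\gamma)$. Choose $v\in\mathcal V$ with $v^Tp\ne0$, and set
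$$z_k=f\big((p,S_p^k),\,(0,I+kvv^T)\big).$$
User 1 can obtain $0$ here. By (3), $|z_k|\le r$ and $\operatorname{dist}(z_k,\mathbb Rp)\to0$ as $k\to\infty$. Lemma 5, applied to the point of $D_1(z_k)\cap v^\perp$ found above, gives $\sqrt k\,|v^Tz_k|\le\gamma R$. Thus $z_k\to0$.

Against $(p,S_p^k)$, user 2 with type $(0,B)$ obtains $p$ by honesty, by Lemma 2(i). They can obtain $z_k$ by lying. So $|p|_B\le\gamma|z_k|_B\to0$, a contradiction. ∎

**Lemma 9.** *Theorem 1 holds for $N=2$.*

*Proof.* Since $Z^{(2)}$ is empty or infinite, Lemma 2(iii) reduces the claim to $Z^{(2)}\subseteq C_1\cup C_2$. Suppose that this fails. Apply Lemma 3 to the complement $U$ of $C_1\cup C_2$, and obtain $X$ and $r_0$.

*Case (b).* By Lemma 8, for each $x\in X$ and $n\in\{1,2\}$, the set $D_n(x)$ spans a line $L_n(x)$ through $x$. By (D1), finitely many lines cannot cover $X$. So $X$ contains four points, no three of which are collinear. For each of the twelve ordered pairs $(a,b)$ of these points, Lemma 6 with $k\to\infty$ gives $b\in L_1(a)$ or $a\in L_2(b)$. Each of the eight lines serves at most one ordered pair, a contradiction.

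*Case (a).* Here $c\le1/2500$. No point of $X$ is controlled. By continuity, compactness and (5), the following holds for all small $r$: for every $x\in X$, there are $q_x\in D_1(x)$ and $p_x\in D_2(x)$ at distance $r/3$ from $x$. Fix such an $r$, small enough for Lemma 4 and with $2r\le r_0/(2+2\gamma)$.

Let $a_1,a_2,a_3$ be the triangle of Lemma 4. Since $X$ is connected, it contains a point $a_4$ with $|a_4-a_3|=r/5$. All six distances lie in $[r/5,11r/5]$. We write $ij$ for the pair $\{a_i,a_j\}$ and for its direction.

For each pair, Lemma 6 with $k=\kappa$ gives an endpoint $x$ and a point $z\in D_1(x)\cup D_2(x)$. The lengths $|z-x|$ and $r/3$ are within a factor $10/3$ of each other. By Lemma 7, the vector $z-x$ makes a sine of at most $18c$ with $p_x-x$ or with $q_x-x$. The same lemma gives $\sin(p_x-x,q_x-x)\le8c$. So the direction of the pair makes a sine of at most
$$\eta=2c+18c+8c=28c<1/80$$
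with $p_x-x$. We *assign* the pair to $x$. Two pairs assigned to the same point make a sine of at most $2\eta$.

We have $\sin(13,14)\le1/5$ and $\sin(23,24)\le1/5$. So the angles of both triangles $a_1a_2a_3$ and $a_1a_2a_4$ have sines at least $1/10>2\eta$. In each triangle, the three sides are therefore assigned to distinct vertices. By symmetry, assume that $12$ is assigned to $a_1$. Then $13$ is assigned to $a_3$, $14$ to $a_4$, and both $23$ and $24$ to $a_2$.

It follows that $a_4$ is within $2\eta\cdot11r/5$ of the line through $a_2$ and $a_3$. Hence $\sin(34,23)\le22\eta$. The pair $34$ is assigned to $a_3$ or to $a_4$, and in both cases $\sin(34,13)\le2\eta+1/5$. Thus $\sin(13,23)\le24\eta+1/5<1/2$, which contradicts the choice of the triangle. ∎

### A.4 Combining it all

*Proof of Theorem 1.* We use induction on $N$. Lemmas 2 and 9 cover $N\le2$. Let $N\ge3$, and let $Z(t_n)$ be the range of the rule obtained by fixing user $n$'s report to $t_n$.

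**Step 1: each nonempty set $\Sigma=Z(t_n)^{(2)}$ is controlled in $f$ by one user.** By induction, some user $j\ne n$ controls $\Sigma$ once $t_n$ is fixed. For a profile $u$ of the remaining $N-2$ users, let $f_u$ be the resulting rule for $n$ and $j$. Its range contains $\Sigma$. Since $\Sigma^{(2)}=\Sigma$, so does the thick part of its range. By Lemma 9, either $n$ or $j$ controls all of $\Sigma$ in $f_u$.

Fix distinct $y,y'\in\Sigma$. Let $g(u)$ be the outcome of $f_u$ when $n$ reports $(y,I)$ and $j$ reports $(y',I)$. Then $g(u)\in\{y,y'\}$ identifies the controlling user. By answer-continuity, $g$ does not depend on the preferred models in $u$. Nor does it depend on the Hessians: move one user's preferred model to $g(u)$, and then change their Hessian using Lemma 2(i). So the same user controls $\Sigma$ for all $u$, and hence in $f$.

**Step 2: these sets have dense union in $Z^{(2)}$.** Suppose that an open set $U$ meets $Z^{(2)}$ but none of them. By (4), $\dim(Z(t_n)\cap U)\le1$ for all $n$ and $t_n$. By (D1) and (D3), $Z\cap U$ contains a compact set $X$ of dimension exactly two.

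Divide $(\mathbb R^d)^N$ into grid cubes of side $\varepsilon$. We push the diagonal map $x\mapsto(x,\dots,x)$, defined on $X$, into the two-dimensional faces of the grid. For $k=dN,\dots,3$ in turn, consider each $k$-face $Q$ met by the current image. By (D4), we can redefine the map on the preimage of $Q$ so that it takes values in $\partial Q$, without changing it on the preimage of $\partial Q$. Every point remains in its original closed cube. Call the final map $\Delta_\varepsilon$.

Let $F_\varepsilon(x)$ be the outcome of $f$ at the preferred models $\Delta_\varepsilon(x)$, with all Hessians equal to $I$. By Lemma 2(ii) and answer-continuity, $F_\varepsilon$ converges uniformly to the identity of $X$ as $\varepsilon\to0$. So its fibers become arbitrarily small, and its image eventually lies in $U$.

Along a two-dimensional face, only two coordinates vary. Since $N\ge3$, some user's report is constant on that face. Thus $F_\varepsilon(X)$ lies in finitely many sets $Z(t_n)\cap U$, and has dimension at most one by (D1). By (D2), $\dim X\le1$, a contradiction.

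**Step 3.** Every set in Step 1 is infinite. By Lemma 2(iii), they are all controlled by the same user, who also controls the closure of their union. By Step 2, this closure contains $Z^{(2)}$. Finally, a unanimous rule with $d\ge2$ has $Z^{(2)}=\mathbb R^d$. ∎

## B Proof of Proposition 2

**(i)** We adapt the projection argument of [EFGH23, FGHS21]. The outcomes available to a user of type $(\theta,A)$ form a box. The honest outcome $\theta+e$ is the Euclidean projection of $\theta$ on this box. So every available $z$ satisfies
$$|e|^2\le e^T(z-\theta)\le|e|_{A^{-1}}|z-\theta|_A.$$
The Kantorovich inequality states that $|e|_A|e|_{A^{-1}}\le\frac{\kappa+1}{2\sqrt\kappa}|e|^2$. Combining the two bounds proves (i).

**(ii)** Let $k=\lceil\kappa^{1/4}\rceil$ and $\varphi=\pi/(2k)$. Allow user 1 the directions whose angles are even multiples of $\varphi$, and user 2 the odd multiples. For each user, select an allowed direction within angle $\varphi$ of a least eigenvector of their Hessian. Draw the line with this direction through their preferred model. Output the intersection of the two lines. This rule is answer-continuous, unanimous and non-dictatorial.

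Consider either user, and rescale their Hessian $A$ to have eigenvalues $1\le\lambda\le\kappa$. Let $u$ be their unit direction, $u'$ the other user's, and $\omega=\sin(u,u')\ge2\varphi/\pi=1/k$. Every available outcome lies on the other user's line. So the gain is at most the inverse sine of the angle between $u$ and $u'$ in the inner product $A$. This equals $|u|_A|u'|_A/(\sqrt\lambda\,\omega)$.

We have $|u|_A\le1+\sqrt\lambda\varphi$ and $|u'|_A\le1+\sqrt\lambda(\varphi+\omega)\le1+3\sqrt\lambda\,\omega$. The gain is therefore at most
$$(1+\sqrt\lambda\varphi)\Big(\frac1{\sqrt\lambda\,\omega}+3\Big)\le k+\frac\pi2+3+3\sqrt\kappa\,\varphi\le12\kappa^{1/4}.\qquad∎$$

## C Proof of strategyproofness

### C.1 Existence of the tuning

*Proof of Lemma 1.* Change coordinates so that $\bar A=I$, and discard the users with $h_n=0$. Let $B_n=A_n/h_n$, which is positive semidefinite with trace one.

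**Panels.** Draw $k=8d^2$ users independently, with probabilities $h_n/d$. The average $B$ of their matrices satisfies $\mathbb EB=I/d$ and $\mathbb E\|B-I/d\|_F^2\le1/k$. By Markov's inequality, $B\succeq I/(2d)$ with probability at least $1/2$. A *panel* is such a sample conditioned on this event. For every set $G$ of users,
$$\mathbb P[\text{the panel meets }G]\le\frac{2k}d\sum_{n\in G}h_n. \tag{6}$$
Associate with a panel the union $K$ of its members' ellipsoids $\{B_n^{1/2}x:|x|\le1\}$. This set lies in the unit ball. For every $v$,
$$\max_{\ell\in K}v^T\ell=\max_{n\in\text{panel}}|v|_{B_n}\ge|v|/\sqrt{2d}. \tag{7}$$

**Bases.** Draw $d$ independent panels, with sets $K_1,\dots,K_d$. Choose $\ell_j\in K_j$ to maximize $D=\det(\ell_1,\dots,\ell_d)$, with a fixed tie-breaking rule. By multilinearity, the maximum is unchanged on the convex hulls. By (7), these hulls contain the ball of radius $(2d)^{-1/2}$. So $(2d)^{-d/2}\le D\le1$.

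Let $v_1,\dots,v_d$ be the dual basis. Replacing $\ell_j$ by $\ell$ turns the determinant into $Dv_j^T\ell$. Hence $\max_{\ell\in K_j}v_j^T\ell=1$, attained at $\ell_j$. By (7), $|v_j|^2\le2d$. By the equality case of Cauchy–Schwarz,
$$\ell_j=B_nv_j\quad\text{for some member $n$ of panel $j$}. \tag{8}$$

**Labels.** Write $D=2^i\lambda$, with $i$ an integer and $\lambda\in[1,2)$. There are at most $3d^2$ possible values of $i$. Let $w_j=\lambda v_j$, so that $|\ell_j+w_j|\le4\sqrt d$.

Set $\varepsilon=\delta/(20d^{3/2})$. Partition the ball of radius $4\sqrt d$ into at most $(1+16\sqrt d/\varepsilon)^d$ cells of diameter at most $\varepsilon$. The *$j$-th label* consists of $i$ and of the cell that contains $\ell_j+w_j$. The number of labels is at most
$$M=3d^2\big(2600\,d^{7/2}/\sqrt\alpha\big)^d.$$
Call the $j$-th label *rare* if its conditional probability, given the other panels, is below $1/(2dM)$. It is rare with probability at most $1/(2d)$. So some realization has no rare label. We show that its basis satisfies the lemma.

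**Resampling.** Fix $j$. Replace panel $j$ by any panel that yields the same $j$-th label, and denote the new quantities with primes. The other panels are unchanged. So the primed basis, with $\ell_j'$ replaced by $\ell_j$, is feasible for the original maximization. Its determinant is $2^iw_j'^T\ell_j$, whence $w_j'^T\ell_j\le w_j^T\ell_j$. Symmetrically, $w_j^T\ell_j'\le w_j'^T\ell_j'$.

Adding these inequalities gives $(w_j-w_j')^T(\ell_j-\ell_j')\ge0$. Therefore
$$|w_j-w_j'|^2+|\ell_j-\ell_j'|^2\le|(\ell_j+w_j)-(\ell_j'+w_j')|^2\le\varepsilon^2.$$
By (8), the new panel has a member $n$ with $B_nw_j'=\lambda'\ell_j'$. Hence $|B_nv_j-(\lambda'/\lambda)\ell_j|\le3\varepsilon$.

Take inner products with the basis vectors, using $\lambda'/\lambda\ge1/2$ and $3\varepsilon\sqrt{2d}\le\delta/(4d)$. This gives $v_j^TB_nv_j\ge1/4$, and $|v_l^TB_nv_j|\le\delta/(4d)$ for $l\ne j$. So $n\in G_j$.

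Since the label is not rare, a random panel meets $G_j$ with probability at least $1/(2dM)$. By (6), $\sum_{n\in G_j}h_n\ge1/(4kM)=\beta$. ∎

### C.2 Bounding the gain

*Proof of Theorem 2(i).* Let $y$ be the global model when user $s$ is honest, and $y+w$ the global model after a lie. Let $e=\theta_s-y$. We may assume that $w\ne0$ and $h_s>0$. Between the two solutions of (2), each other user's vote changes by at most $\delta\|w\|_\infty$.

If $s\notin G_j$, it follows that $|w_j|\le\delta\|w\|_\infty$. Now suppose that $s\in G_j$ and $\langle e,v_j\rangle_{A_s}>0$. The honest vote of $s$ then exceeds the median $y_j$, so changing this vote alone cannot raise the median. Hence $w_j\le\delta\|w\|_\infty$. Likewise, $w_j\ge-\delta\|w\|_\infty$ if the inner product is negative. In every case,
$$w_j\langle e,v_j\rangle_{A_s}\le\delta\|w\|_\infty|e|_{A_s}|v_j|_{A_s}\le\delta\sqrt{2dh_s}\,\|w\|_\infty|e|_{A_s}. \tag{9}$$

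Choose $j$ with $|w_j|=\|w\|_\infty$. Since $\delta<1$, we must have $s\in G_j$. By (1), $|\langle v_j,w\rangle_{A_s}|\ge(1-\delta)|v_j|_{A_s}^2\|w\|_\infty$. Cauchy–Schwarz and (1) then give $|w|_{A_s}\ge\sqrt{h_s}\,\|w\|_\infty/4$.

Summing (9) over the coordinates yields
$$\langle e,w\rangle_{A_s}\le4\delta d\sqrt{2d}\,|e|_{A_s}|w|_{A_s}=\sqrt{\alpha/2}\,|e|_{A_s}|w|_{A_s}.$$
Consequently,
$$|e-w|_{A_s}^2\ge(1-\alpha/2)|e|_{A_s}^2\ge|e|^2_{A_s}/(1+\alpha). \tag{10}$$
This implies global-targeted $\alpha$-strategyproofness.

Now consider the personalized model of a user $m$. User $m$ already obtains error zero by honesty. On $\theta_m+\ker A_m$, the squared error of a user $s\ne m$ is a nonnegative constant plus the squared $A_s$-distance to their best point of that space. The restricted Hessians are public, and their sum is positive definite. So (10) applies to the restricted problem, and adding the constant preserves it. ∎

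### C.3 Bounding the error

*Proof of Theorem 2(ii) and (iii).* Let $e=\hat\rho-\rho^\circ$, which we may assume to be nonzero. Lemma 1 gives $|e|_{\bar A}^2\le2d^3\|e\|_\infty^2$. For $n\in G_j$, set
$$\zeta_{nj}=V_{nj}(\rho^\circ)-\rho_j^\circ=\langle v_j,\theta_n-\rho^\circ\rangle_{A_n}/|v_j|^2_{A_n}.$$
Choose $j$ with $|e_j|=\|e\|_\infty$. The votes are $\delta$-Lipschitz, so by (2), users holding at least half the weight of $G_j$ satisfy
$$\operatorname{sgn}(e_j)\,\zeta_{nj}\ge(1-\delta)\|e\|_\infty\ge\|e\|_\infty/2. \tag{11}$$

By Cauchy–Schwarz and (1), each of these users has $|\theta_n-\rho^\circ|_{A_n}^2\ge h_n\|e\|_\infty^2/16$. Those who belong to $H$ have total leverage at least $\beta/4$. So
$$\sum_{n\in H}|\theta_n-\rho^\circ|_{A_n}^2\ge\beta\|e\|_\infty^2/64,$$
which proves (ii).

For (iii), fix a coordinate $j$ and a sign. The variables $\zeta_{nj}$, for $n\in G_j$, are independent centered Gaussians with variances at most $4\nu^2/h_n$. A standard Gaussian exceeds $x\in[0,1]$ with probability at most $1/2-x/3$. Since $\tau\sqrt{h_n}/4\le1$,
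$$\mathbb P[\pm\zeta_{nj}\ge\tau\nu/2]\le1/2-\tau\sqrt{h_n}/12.$$
Let $W=\sum_{n\in G_j}h_n\ge\beta$. By Hoeffding's inequality, the users for whom this event occurs hold weight at least $W/2$ with probability at most
$$\exp\left(-\frac{\tau^2\big(\sum_{n\in G_j}h_n^{3/2}\big)^2}{72\sum_{n\in G_j}h_n^2}\right)\le\exp\left(-\frac{\tau^2\,W^3/N}{72\,\Lambda W/N}\right)\le\exp\left(-\frac{\beta^2\tau^2}{72\Lambda}\right).$$
By (11), the event $\|e\|_\infty>\tau\nu$ requires this to happen for some coordinate and some sign. A union bound concludes. ∎
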